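# AR SPECTRUM ESTIMATION UNDER FRACTIONAL-DELAY MULTIPATH: EXACT RECOVERY AND THE MINIMAX EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A band-limited Auto-Regressive (AR) source reaches one sensor through echoes with unknown real delays, in white noise. Yeredor's theorem on recovering the AR parameters by sparsifying the autocorrelation requires integer delays, separated echoes and noiseless data. We remove all three restrictions by measuring sparsity off the sampling grid and selecting the shortest sparsifying filter. This succeeds exactly when the channel cancels no pole. For Gaussian data, linear programming then gives a strongly consistent estimate without knowledge of the order or of the channel.

We also determine the statistical cost of multipath. Suppose the AR parameters range over a compact region, the channel strength, noise and delay spread are bounded, cancellation is avoided by a fixed margin, and the channel's autocorrelation has at most $J$ taps. The minimax error from $N$ Gaussian samples is then $N^{-1/2}\rho^{(1+o(1))n_*}$ as $n_*=\min\{2J,\log N/(2\log\log N)\}$ grows, where $\rho>1$ is an explicit function of the poles. For fixed $J$ and a stronger non-cancellation condition, the rate $N^{-1/2}$ holds with no bound on the delays.

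## 1. INTRODUCTION

Echoes distort the spectrum of an AR source. If every delay is a whole number of samples, the received signal is an ARMA process, and the Modified Yule-Walker (Y-W) equations recover the poles from sufficiently distant lags. These equations also handle additive white noise (see, e.g., [3]). Physical delays, however, do not fall on the sampling grid. With a fractional delay the spectrum is in general no longer rational, and no choice of lags restores the equations.

Yeredor [11] proposed to search for a Finite Impulse Response (FIR) filter which makes the received autocorrelation as sparse as possible. His Theorem 1 concerns a noiseless source of order $P$, integer delays at least $D$ apart, and filters of one-sided length $K<P+D/2$. It asserts that $\ell_0$ minimization returns the filter which cancels the poles. The $\ell_1$ version and the case of fractional delays were supported by simulation. In [12] he obtained conditions for consistency of the $\ell_1$ criterion when the reflections are sufficiently sparse. Related $\ell_1$ guarantees, by Saligrama and Zhao [8] and by Sun and Donoho [9], concern sparse inputs on the grid. We know of no earlier guarantee for this estimation problem with fractional delays, and of no matching lower bound.

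Our starting point is that finitely many echoes, whatever their delays, multiply the spectrum by an entire function of frequency. The poles of the source therefore survive in the analytic continuation of the received spectrum, unless the channel cancels them. This gives exact recovery (Theorem 1). The main work is to make recovery stable from finitely many lags, without separation (Theorem 2). For Gaussian data this leads to error bounds (Theorem 3), whose exponent over the bounded classes described above is optimal, including its leading constant (Theorem 4). In these classes a bounded number of echoes permits the rate $N^{-1/2}$. An unrestricted number does not, but linear programming still attains $N^{-1/2+o(1)}$.

Several of our tools have known origins. Off-grid $\ell_1$ minimization is standard in super-resolution [2]. Continuing noisy analytic data by polynomials of a balanced degree belongs to the theory of stable extrapolation [1], [4], [7], and extrapolation of sparse exponential sums is treated in [13]. Recovering a polynomial from its Fourier coefficients is studied in [6]. We prove the versions needed here.

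## 2. PROBLEM FORMULATION

Take the sampling interval to be 1 and let $I=[-\pi,\pi]$. Let $A(z)=1+a_1z^{-1}+\dots+a_Pz^{-P}$ be real, with $P\ge1$, $a_P\neq0$, and all its roots (the *poles*) inside the unit circle. Put

$$H(\omega)=\frac{A(e^{j\omega})A(e^{-j\omega})}{1+\sum_k a_k^2}=\sum_{|k|\le P}h[k]e^{-j\omega k}.$$

The filter $h$ is symmetric, with $h[0]=1$ and $|h[k]|\le1$. The source $s(t)$ is real, zero-mean, stationary and band-limited to $I$, with spectrum $1/H$ there. We observe

$$x[n]=\sum_{m=0}^M g_m\,s(n-\tau_m)+v[n].\tag{1}$$

The delays $\tau_m$ are distinct real numbers. The gains $g_m$ are real, are not all zero, and absorb the source's scale. The noise $v$ is white and uncorrelated with $s$, with unknown variance $\sigma^2\ge0$.

We estimate $h$, with loss $\|\hat h-h\|_\infty$. Locally this is equivalent to the error in the AR parameters, because the Fourier coefficients of $\log H$ at positive lags are the coefficients of $\log A$ as a series in $z^{-1}$.

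For a function $F$ on $I$, write $F[\ell]=\frac1{2\pi}\int_I F(\omega)e^{j\omega\ell}d\omega$. A *spike train* is a real function $\gamma$ on $\mathbb R$ with finitely many nonzero values, called *taps*. Their number is $\|\gamma\|_0$, and the sum of their moduli is $\|\gamma\|_1$. The *transform* of $\gamma$ is $Y(\omega)=\sum_d\gamma(d)e^{-j\omega d}$, and its samples are

$$\gamma^\circ[\ell]=Y[\ell]=\sum_d\gamma(d)\,\mathrm{sinc}(\ell-d),\qquad \mathrm{sinc}\,t=\frac{\sin\pi t}{\pi t}.$$

Since $Y$ is entire, $\gamma^\circ$ determines $\gamma$. An FIR filter is a spike train supported on the integers.

The channel's autocorrelation is the even spike train $\beta(d)=\sum_{\tau_m-\tau_n=d}g_mg_n$. It has at most $M^2+M+1$ taps, and $\beta(0)>0$. Let $B$ be its transform. The spectrum $S$ and the autocorrelation $R[\ell]=S[\ell]$ of $x$ satisfy

$$S=B/H+\sigma^2\ \text{ on } I,\qquad h*R=(\beta+\sigma^2h)^\circ.\tag{2}$$

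A pole $p$ is *visible* if $B(\zeta)\ne0$ for some complex $\zeta$ with $e^{j\zeta}=p$. For integer delays this is the usual absence of pole-zero cancellation, which the proof in [11] uses implicitly.

## 3. AR ESTIMATION THROUGH OFF-GRID SPARSITY

Fix $K\ge P$. Call a nonzero real filter $\tilde h$, supported on $|k|\le K$, *admissible* if $\tilde h*R=\gamma^\circ$ for some spike train $\gamma$. By (2), $h$ is admissible. The following observation identifies all other such filters.

**Lemma 1.** *Let $B$ be even and analytic on a domain $\Omega=-\Omega$. Suppose that for each pole $p$ there is $\zeta\in\Omega$ with $e^{j\zeta}=p$ and $B(\zeta)\ne0$. If $\tilde H$ is the transform of an FIR filter $\tilde h$ and $\tilde HB/H$ is analytic on $\Omega$, then $\tilde h=b*h$ for an FIR filter $b$.*

*Proof.* At $\pm\zeta$, the function $\tilde H$ vanishes at least to the order of $H$. The map $z=e^{j\omega}$ is locally invertible. Hence $\tilde H$, as a Laurent polynomial in $z$, vanishes at $p$ and $1/p$ at least to the multiplicity of $p$. It is therefore divisible by $A(z)A(1/z)$. □

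**Theorem 1.** *Assume model (1), with arbitrary real delays. If all poles are visible, then:*

*(a) The admissible filters are exactly $b*h$, with $b\neq0$ real and supported on $|k|\le K-P$. In particular, $h$ is the unique shortest symmetric admissible filter, up to scale.*

*(b) If, in addition, $\sigma^2=0$ and no two taps of $\beta$ are at a distance belonging to $\{1,\dots,K-P\}$, then $h/\beta(0)$ is the unique admissible filter minimizing $\|\gamma\|_0$ subject to $\gamma(0)=1$.*

*If some pole is not visible, there is a symmetric admissible filter shorter than $h$.*

*Proof.* For an admissible filter, $\tilde HB/H$ agrees on $I$ with an entire function. Lemma 1 gives $\tilde h=b*h$, and $h[\pm P]\ne0$ gives the support of $b$. Conversely, such a filter is admissible, with $\gamma=b*(\beta+\sigma^2h)$.

Under the hypothesis of (b), $\gamma(d)=b[0]\beta(d)$ at every tap $d$ of $\beta$. The constraint forces $b[0]=1/\beta(0)$, so all these taps remain. Any other tap of $b$ forces an additional tap of $\gamma$ beyond one end of the support of $\beta$. This proves (b).

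Finally, group the taps by their fractional parts:

$$B(\omega)=\sum_{\theta\in[0,1)}e^{-j\omega\theta}B_\theta(e^{j\omega}),$$

with finitely many real Laurent polynomials $B_\theta$. If $p=e^{j\zeta}$ is not visible, then $B(\zeta+2\pi k)=0$ for every integer $k$. A Vandermonde argument gives $B_\theta(p)=0$ for all $\theta$. Since $B$ is even, the same holds at $1/p$. Let $A_1$ be the real irreducible factor of $A$ with root $p$. Then $A_1(z)A_1(1/z)$ divides every $B_\theta$, and removing this factor from $H$ leaves an admissible filter. □

The last argument shows that all poles are visible whenever some tap of $\beta$ is alone in its class modulo 1. This holds for almost every choice of delays, whatever the poles and the nonzero gains.

For integer delays, (b) concerns exactly the $\ell_0$ criterion of [11]. If the taps of $\beta$ are at least $D$ apart, it allows $K<P+D$ in place of $K<P+D/2$. This range is sharp. For the channel $1+gz^{-D}$, the extra factor $(1-gz^{-D})(1-gz^{D})$ also produces three taps.

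Two examples explain why we depart from the criteria of [11].

*Separated echoes do not make $h$ the sparsest solution.* Take $\sigma^2=0$ and unit gains at the delays $14i$ and $196+15i$, $0\le i\le13$. These are at least 14 apart. Differences between the two groups give 392 distinct taps, arranged in 54 runs of consecutive integers with unit weights. Differences within the groups contribute at most 54 taps. Convolution with $[-1,2,-1]$ therefore leaves at most $4\cdot54+3\cdot54=378$ taps, including one at zero. Thus $h$ is not optimal even for $K=P+1$. The separation in [11, Theorem 1] must be imposed on the taps of $\beta$, which is how its proof uses it.

*The on-grid $\ell_1$ criterion can fail for every fractional delay.* Take $P=K=1$, $0<|p|<1/2$, $\sigma^2=0$, a unit direct path, and one echo of gain $g\ne0$ at delay $\tau\notin\mathbb Z$. For $\ell\neq0$,

$$\beta^\circ[\ell]=(-1)^\ell\,\frac{2g\tau\sin\pi\tau}{\pi(\tau^2-\ell^2)}\neq0 .$$

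The sequence $w=R-(R[0]/\beta^\circ[0])\beta^\circ$ is the output of a symmetric filter of order 1, and $w[0]=0$. As $g\to0$, its restriction to $\ell\ne0$ tends in $\ell_1$ to a nonzero multiple of $p^{|\ell|}$. Hence $|w[1]|>\sum_{\ell\ge2}|w[\ell]|$ for small $g$. Adding a small multiple of $w$, of suitable sign, then reduces $\|\beta^\circ\|_1$ without changing the value at zero.

## 4. STABILITY FROM FINITELY MANY LAGS

For $r>1$, let $E_r$ be the closed region bounded by the ellipse $\{\frac\pi2(z+z^{-1}):|z|=r\}$. We write $\|\cdot\|_{E_r}$ and $\|\cdot\|_I$ for supremum norms.

Fix a compact set $\mathcal A$ of coefficient vectors as in Section 2, and constants $T>0$, $\Gamma>1$, $\kappa\in(0,1)$ and $\rho>1$. For $J\in\{1,2,\dots,\infty\}$, the class $\Theta(J)$ consists of the models (1) with delays in $[0,T]$ such that

$$a\in\mathcal A,\qquad \sigma^2\le\Gamma,\qquad\|\beta\|_1\le\Gamma,\qquad\|\beta\|_0\le J,\tag{3}$$

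$$\text{each pole equals } e^{j\zeta}\text{ for some }\zeta\in E_\rho\text{ with }|B(\zeta)|\ge\kappa.\tag{4}$$

Every model with visible poles lies in such a class. Delays may be arbitrarily close and echoes arbitrarily weak.

For finite $J$ we also use a class $\Theta^*(J)$ with no bound on the delays. It requires (3), and it requires (4) for every truncation $\sum_{|d|\le t}\beta(d)e^{-j\omega d}$, $t\ge0$, in place of $B$. For a single echo, this only adds the condition $\beta(0)\ge\kappa$.

A *candidate* is a pair $(\tilde h,\gamma)$ in which $\gamma$ is an even spike train and $\tilde h$ is a real symmetric filter on $|k|\le P$, with $\tilde h[0]=1$ and $\|\tilde h\|_\infty\le1$. Its error and residual are

$$\delta=\|\tilde h-h\|_\infty,\qquad \varepsilon_L=\max_{|\ell|\le L}\big|(\tilde h*R)[\ell]-\gamma^\circ[\ell]\big|.$$

Below, $c$ and $C$ denote positive constants which may change from line to line. They may depend on $\mathcal A,T,\Gamma,\kappa,\rho$ and on the fixed parameters $r,\eta$, but not on $J$, $N$ or the model.

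**Theorem 2.** *Fix $r>\rho$. The following hold for every candidate.*

*(a) In $\Theta(\infty)$, if $\gamma$ is supported in $[-T',T']$ with $T'\ge T$, then for all integers $n\ge1$ and $L\ge n^4+P$,*

$$\delta\le Cr^n\big[\varepsilon_L+(1+\|\gamma\|_1)(CT'/n)^n\big].$$

*(b) In $\Theta(J)$, $J<\infty$, if $\gamma$ has at most $J+2P$ taps, all in $[-T-P,T+P]$, and $L\ge CJ^4$, then $\delta\le Cr^{2J}\varepsilon_L$.*

*(c) For each finite $J$ there are $L_J$ and $C_J$ such that, throughout $\Theta^*(J)$, $\delta\le C_J\varepsilon_{L_J}$ whenever $\gamma$ has at most $J+2P$ taps, located anywhere.*

To prepare the proof, let $Y$ be the transform of $\gamma$ and put

$$\Delta=\tilde H-H,\qquad V=Y-B-\sigma^2\tilde H,\qquad \Phi=\Delta B-HV.$$

These functions are even and entire. On $I$ we have $\tilde HS-Y=\Delta B/H-V=\Phi/H$, so

$$|\Phi[\ell]|\le(2P+1)\varepsilon_L,\qquad|\ell|\le L-P.\tag{5}$$

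We first show that $\Phi$ controls the error.

**Lemma 2.** *For fixed $r_1>\rho$, we have $\|\Phi\|_{E_{r_1}}\ge c\delta$ throughout $\Theta(\infty)$.*

*Proof.* Suppose not, and divide by $\delta$. This gives sequences with $\Delta_iB_i-H_iV_i\to0$ uniformly on $E_{r_1}$, where $V_i$ is entire and $\Delta_i$ has largest coefficient modulus 1 and central coefficient 0.

Since $|B_i(\omega)|\le\Gamma e^{T|\omega|}$, Montel's theorem lets us assume that $B_i\to B$ locally uniformly. We may also assume that the AR vectors converge in $\mathcal A$, so that $H_i\to H$, and that $\Delta_i\to\Delta\ne0$. Condition (4) passes to the limit, by continuity of roots and compactness of $E_\rho$.

Choose $r_2\in(\rho,r_1)$ such that $H$ has no zero on $\partial E_{r_2}$. Then $V_i$ converges uniformly on this boundary, and hence inside it by the maximum principle. Thus $\Delta B/H$ is analytic inside $E_{r_2}$. By Lemma 1, $\Delta$ is a constant multiple of $H$. Its central coefficient forces $\Delta=0$, a contradiction. □

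For a polynomial $q=\sum q_i\omega^i$ of degree at most $n$, we use

$$\|q\|_{E_r}\le r^n\|q\|_I,\qquad\|q'\|_I\le\frac{n^2}{\pi}\|q\|_I,\qquad|q_i|\le2^n\|q\|_I.\tag{6}$$

The first two are the inequalities of Bernstein and Markov (see, e.g., [5]). The third follows from the first by Cauchy's estimate, since $E_2$ contains the unit disc.

**Lemma 3.** *Let $r>1$ and $n\ge1$. If $F$ is entire and $q$ is an even polynomial of degree at most $n$, then*

$$\|F\|_{E_r}\le7n^4r^n\Big(\max_{|\ell|\le n^4}|F[\ell]|+\|F-q\|_{E_r}\Big).$$

*Proof.* Since $q(\pi)=q(-\pi)$, Parseval's identity gives $\sum\ell^2|q[\ell]|^2\le\|q'\|_I^2$. By Cauchy-Schwarz and (6),

$$\sum_{|\ell|>n^4}|q[\ell]|\le\frac{\sqrt2}{\pi}\|q\|_I\le\tfrac12\|q\|_I.$$

Hence $\|q\|_I\le6n^4\max_{|\ell|\le n^4}|q[\ell]|$. Now apply the first inequality in (6) and the triangle inequality. □

The next lemma says that a sparse transform is close to a polynomial, however tightly its taps cluster.

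**Lemma 4.** *Let $U(\omega)=\sum_ku_k\omega^k$ be the transform of a spike train $u$ with at most $m$ taps, all in $[-t,t]$. For $k\ge m$,*

$$|u_k|\le\sum_{i<m}|u_i|\frac{(2t)^{k-i}}{(k-i)!}.$$

*Proof.* Choose distinct $d_1,\dots,d_m\in[-t,t]$ which include the taps. Newton's interpolant of $\lambda^k$ at these points is $\sum_{l<m}D_l(\lambda-d_1)\cdots(\lambda-d_l)$. The mean value theorem for divided differences gives $|D_l|\le\binom klt^{k-l}$. The coefficient of $\lambda^i$ in the interpolant therefore has modulus at most

$$t^{k-i}\sum_{l=i}^k\binom kl\binom li=\binom ki(2t)^{k-i}.$$

Summing against $u$, the moments $\mu_k=\sum_du(d)d^k$ satisfy $|\mu_k|\le\sum_{i<m}\binom ki(2t)^{k-i}|\mu_i|$. Finally, $u_k=(-j)^k\mu_k/k!$. □

*Proof of Theorem 2.* Fix $r_1\in(\rho,r)$. Note that $|\omega|\le\pi r_1$ on $E_{r_1}$.

(a) The function $\Phi$ is the transform of a spike train supported in $[-T'-2P,T'+2P]$, with $\ell_1$ norm at most $C(1+\|\gamma\|_1)$. Put $y=\pi r_1(T'+2P)\le CT'$. If $n<y$, the claim follows from $\delta\le2$. Otherwise $\sum_{k\ge n}y^k/k!\le(ey/n)^n$. The Taylor polynomial of $\Phi$ of degree $n$ is then within $C(1+\|\gamma\|_1)(ey/n)^n$ of $\Phi$ on $E_{r_1}$. Apply Lemmas 2 and 3, together with (5) and $n^4r_1^n\le Cr^n$.

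(b) Put $T_1=T+P$ and $m=2J+4P+1$. The spike train of $V$ has at most $m$ taps, all in $[-T_1,T_1]$. Define

$$W=\|\Phi\|_{E_{r_1}},\qquad Z=\delta+\max_{i<m}|V^{(i)}(0)|/i!.$$

By Lemma 4, the Taylor coefficients of $V$ are bounded in modulus by those of $Z(1+\dots+\omega^{m-1})e^{2T_1\omega}$. Those of $H$ and $\Delta B$ are bounded by those of $Ce^{T_1\omega}$ and $C\delta e^{T_1\omega}$, respectively. Hence the coefficients of both $V$ and $\Phi$ are bounded by those of

$$CZ(1+\dots+\omega^{m-1})e^{3T_1\omega}.$$

Consequently, their Taylor polynomials of degree $n=m+k$ approximate them on $E_{r_1}$ within $\theta Z$, where $\theta=C_0^n/k!$ and $C_0\ge1$ is independent of $m$ and $k$.

Choose $\eta>0$ with $r_1^{1+\eta}<r$, and set $k=\lceil\eta m\rceil+k_0$. For any fixed $C_1\ge1$,

$$C_1^n\theta\le(C_0C_1)^{(1+1/\eta)k}/k!\longrightarrow0\quad\text{as }k_0\to\infty,\text{ uniformly in }m.\tag{7}$$

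Apply the last inequality of (6) to the Taylor polynomial of $V$. This gives $Z\le\delta+2^n(\|V\|_I+\theta Z)$. On $I$ we have $V=(\Delta B-\Phi)/H$ and $H\ge c$, so Lemma 2 gives $\delta+\|V\|_I\le CW$. For large $k_0$, (7) therefore yields $Z\le C2^nW$. By Lemma 3 and (5), if $L\ge n^4+P$ then

$$W\le7n^4r_1^n\big[(2P+1)\varepsilon_L+C2^n\theta W\big].$$

By (7), a sufficiently large fixed $k_0$ makes the coefficient of $W$ on the right at most $1/2$. Thus $\delta\le CW\le Cn^4r_1^n\varepsilon_L$. The claim follows because $n\le2(1+\eta)J+C$.

(c) Suppose the claim fails. Then there are models and candidates, indexed by $i$, whose residual over $|\ell|\le i$ is less than $\delta_i/i$. Pass to a subsequence along which the AR vectors converge and $\Delta_i/\delta_i\to\Delta\ne0$. We may also assume that each tap of $\beta_i$ has a convergent weight and a location converging in $[-\infty,\infty]$.

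Let $B_\infty$ be the limiting transform of the taps which stay bounded. It is the locally uniform limit of the truncations at any fixed $t$ exceeding the moduli of all finite limiting locations. Hence it is even and satisfies (4). By the Riemann-Lebesgue lemma, the other taps contribute nothing in the limit to any fixed Fourier coefficient of $\Delta_iB_i/(\delta_iH_i)$. Therefore

$$V_i[\ell]/\delta_i\to f[\ell]\quad\text{for every }\ell,\qquad f=\Delta B_\infty/H.$$

We now use a locator polynomial, as in Welch-Berlekamp decoding. With $m$ as in (b), let $q_i$ have degree at most $m$, have unit coefficient norm, and vanish at the taps of $V_i$. For integer $\ell$ and every real $d$,

$$(\ell-d)\,\mathrm{sinc}(\ell-d)=-(-1)^\ell\sin(\pi d)/\pi.$$

Thus $(-1)^\ell q_i(\ell)V_i[\ell]$ is a polynomial in $\ell$ of degree less than $m$. Along a subsequence $q_i\to q\neq0$, so $(-1)^\ell q(\ell)f[\ell]$ is also such a polynomial.

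It follows that $q(j\,d/d\omega)$, applied to the periodic extension of $f|_I$, gives a distribution supported at the odd multiples of $\pi$. On $(-\pi,\pi)$, therefore, $f$ solves a nontrivial homogeneous linear differential equation with constant coefficients. So it extends to an entire function. Lemma 1 and $\Delta[0]=0$ give $\Delta=0$, a contradiction. □

## 5. IMPLEMENTATION DETAILS

From $N$ samples, form

$$\hat R[\ell]=\frac1{N-|\ell|}\sum_{n=0}^{N-1-|\ell|}x[n]\,x[n+|\ell|].$$

**The $\ell_1$ estimator.** For large $N$, set $L=\lceil\log^4N\rceil$, $T'=\log\log N$ and $\lambda_N=N^{-1/2}\log N$. For $k=0,1,\dots,\lceil\log N\rceil$, solve

$$\min_{\tilde h,\gamma}\|\gamma\|_1\quad\text{s.t.}\quad\big|(\tilde h*\hat R)[\ell]-\gamma^\circ[\ell]\big|\le\lambda_N,\quad|\ell|\le L.\tag{8}$$

Here $\tilde h$ is symmetric and supported on $[-k,k]$, with $\tilde h[0]=1$ and $\|\tilde h\|_\infty\le1$. The spike train $\gamma$ is even and supported on the multiples of $N^{-1/2}$ in $[-T',T']$. Return a minimizing filter for the first $k$ whose optimal value is at most $\log N$. If there is none, return the unit impulse.

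Each problem (8) is a linear program of size polynomial in $N$. No model parameter or class constant is used.

**The $\ell_0$ estimator.** Given the class $\Theta(J)$, take $L$ to be the least integer allowed by Theorem 2(b). Among the candidates allowed there, minimize $\max_{|\ell|\le L}|(\tilde h*\hat R)[\ell]-\gamma^\circ[\ell]|$ to within $1/N$. For $\Theta^*(J)$, use $L_J$ and the candidates of Theorem 2(c) instead. This problem is not convex.

## 6. ATTAINABLE ACCURACY

Assume from now on that $x$ is Gaussian, and put

$$\nu_N=\frac{\log N}{2\log\log N}.$$

**Theorem 3.** *Fix $\eta\in(0,1)$. For all sufficiently large $N$:*

*(a) Throughout $\Theta(\infty)$, with probability at least $1-N^{-2}$, the $\ell_1$ estimator stops at $k=P$ and satisfies $\|\hat h-h\|_\infty\le CN^{-1/2}\rho^{(1+\eta)\nu_N}$.*

*(b) For every $J\le\nu_N/2$, the $\ell_0$ estimator satisfies $\mathbb E\|\hat h-h\|_\infty\le CN^{-1/2}\rho^{2(1+\eta)J}$ throughout $\Theta(J)$.*

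*Moreover, for each fixed $J$, the $\ell_0$ estimator has expected error $O(N^{-1/2})$ uniformly over $\Theta^*(J)$.*

*Proof.* The spectra are uniformly bounded, and hence so are the operator norms of the data covariance matrices. For $|\ell|\le N/2$, $\hat R[\ell]$ is an unbiased quadratic form whose matrix has operator norm at most $2/N$. Its error is therefore a sum of $N$ independent centered $\chi^2_1$ variables, with weights of modulus at most $C/N$. Its variance is at most $C/N$, and Bernstein's tail inequality gives

$$\Pr\{|\hat R[\ell]-R[\ell]|>t\}\le2e^{-cNt^2},\qquad0<t\le1.$$

Let $e_L=(2P+1)\max_{|\ell|\le L+P}|\hat R[\ell]-R[\ell]|$. The true and empirical residuals of any candidate differ by at most $e_L$.

For (a), we have $e_L\le\lambda_N/2$ with probability at least $1-N^{-2}$. Work on this event. Round the tap locations of $\beta+\sigma^2h$ toward zero onto the grid. This changes its samples by at most $CN^{-1/2}$ and does not increase its $\ell_1$ norm. By (2), problem (8) with $k=P$ has value at most $C$.

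The procedure therefore stops at some $k\le P$, with a candidate satisfying $\varepsilon_L\le2\lambda_N$ and $\|\gamma\|_1\le\log N$. Apply Theorem 2(a) with $r=\rho^{1+\eta/4}$ and $n=\lceil(1+\eta/4)\nu_N\rceil$. Here

$$(CT'/n)^n=N^{-(1+\eta/4)/2+o(1)},\qquad\log N=\rho^{o(\nu_N)},$$

which gives the error bound. This bound tends to zero, while $|h[P]|\ge c$ on $\mathcal A$. Hence $k=P$.

For the $\ell_0$ estimator, $(h,\beta+\sigma^2h)$ is an allowed candidate with zero true residual. The selected candidate thus has $\varepsilon_L\le2e_L+1/N$. Also $\mathbb E\,e_L\le C\sqrt{L/N}$. Theorem 2(b) with $r=\rho^{1+\eta/2}$ gives (b), and Theorem 2(c) gives the last assertion. □

By the Borel-Cantelli lemma, the $\ell_1$ estimator is strongly consistent for every fixed Gaussian model (1) with visible poles.

To show that these exponents cannot be improved, let $\rho(p)$ be the least $r$ for which $E_r$ contains a solution of $e^{j\zeta}=p$. This is a continuous function on $0<|p|<1$. Explicitly,

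$$\rho(p)=\max_\pm\big|w\pm\sqrt{w^2-1}\big|,\qquad w=\frac{\operatorname{Log}p}{j\pi},$$

where Log is the principal logarithm. For example, $\rho(0.8)\approx1.07$ and $\rho(-0.45)\approx1.67$.

**Theorem 4.** *Suppose that $\mathcal A$ is the closure of a nonempty open set, and that $\rho$ is the maximum of $\rho(p)$ over all poles occurring in $\mathcal A$. For every $\eta\in(0,1)$ there are $c,C,N_0$ such that, for all $N\ge N_0$ and $1\le J\le\infty$,*

$$cN^{-1/2}\rho^{(1-\eta)n_*}\ \le\ \inf_{\hat h}\sup_{\Theta(J)}\mathbb E\|\hat h-h\|_\infty\ \le\ CN^{-1/2}\rho^{(1+\eta)n_*},$$

*where $n_*=\min\{2J,\nu_N\}$ and the infimum is over all estimators based on $N$ Gaussian samples. The lower bound holds even when $\sigma^2=0$ is known.*

*Proof.* The upper bound follows from Theorem 3, since the errors of our estimators never exceed 2. For the lower bound we construct two noiseless models with different sources and nearly equal received spectra.

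*The sources.* Choose $r\in(\rho^{1-\eta},\rho)$ and an interior point of $\mathcal A$ having a pole $p$ with $\rho(p)>r$. Let $M\ge0$ be the largest integer with $2M+1\le J$ and $4M+1\le(1-\eta)\nu_N$. Put

$$n=4M+1,\qquad n'=\lfloor(1-\eta)n\rfloor,\qquad\alpha=N^{-1/2}r^{n'}.$$

Then $n\ge(1-\eta)n_*-4$, and $\alpha\to0$ uniformly in $J$.

Let $A_1$ be the real irreducible factor of $A$ with root $p$ and constant term 1. Set $\bar A=A\cdot(1+\alpha z^{-1}/A_1)$, where bars label the second model. For large $N$ its coefficient vector lies in $\mathcal A$. Its first AR coefficient is $a_1+\alpha$, and $a_1=(\log H)[1]$. Hence

$$\|\bar h-h\|_\infty\ge c\alpha.\tag{9}$$

The function $A_1(e^{j\omega})A_1(e^{-j\omega})$ has no zero in $E_r$. Consequently $\bar H/H=1+\alpha f$, where $f$ is even, real on $I$, and analytic on $E_r$, with $\|f\|_{E_r}\le C$.

*Approximation of $f$.* For $M\ge1$, consider the progressions

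$$\mathcal D_0=\{iT/M:|i|\le M\},\qquad\mathcal D_1=\{iT/(M+1):|i|\le M\}.$$

They meet only at zero, so their union $\mathcal D$ has $n$ points. For $M=0$, take both to be $\{0\}$. We claim that there is an even spike train $u$ on $\mathcal D$, with transform $U$, such that

$$\|f-U\|_I\le Cr^{-n'},\qquad\|u\|_1\le C^nn!.\tag{10}$$

For $M=0$, take $u=0$. Otherwise, let $q$ be the Chebyshev series of $f$ on $I$, truncated at degree $n'<n$. It is real and even. Bernstein's approximation theorem [5] gives $\|f-q\|_I\le2\|f\|_{E_r}r^{-n'}/(r-1)$, and (6) gives $|q_i|\le C2^n$. Define $u$ by the Vandermonde system

$$\sum_{d\in\mathcal D}u(d)d^i=j^i\,i!\,q_i,\qquad0\le i<n.\tag{11}$$

The right sides are real and vanish for odd $i$, so the unique solution is real and even. The first $n$ Taylor coefficients of $U$ are those of $q$. Lemma 4 and $n-n'\ge\eta n$ give

$$\|U-q\|_I\le\sum_{i\le n'}|q_i|\pi^i\sum_{l\ge n-n'}\frac{(2\pi T)^l}{l!}\le\frac{C^n}{(n-n')!}\le Cr^{-n}.$$

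This proves the first part of (10).

For the second part, distinct points of $\mathcal D$ are at least $T/(M(M+1))$ apart. An interval of length $2y$ contains at most $4y(M+1)/T+2$ of them. Thus the $i$-th nearest neighbor of any $d\in\mathcal D$ is at distance at least $(i-1)T/(4M+4)$, and

$$\prod_{d'\ne d}|d-d'|\ge\frac{T}{M(M+1)}\Big(\frac T{4M+4}\Big)^{n-2}(n-2)!\ge c^n.$$

The coefficients of each Lagrange basis polynomial for $\mathcal D$ therefore have total modulus at most $(1+T)^n/c^n$. Summing these polynomials against $u$ and using (11) completes the proof of (10).

Since $n\le(1-\eta)\nu_N$, we have $n!\le N^{(1-\eta)/2}$ and $C^n=N^{o(1)}$. Hence, uniformly in $J$,

$$\alpha r^n\|u\|_1\le N^{-\eta/2+o(1)}\to0.\tag{12}$$

*The channels.* Split $U=U_0+U_1$ according to $\mathcal D_0$ and $\mathcal D_1$, assigning the tap at zero to $U_0$. Put

$$B=1-\alpha U_0,\qquad\bar B=1+\alpha U_1.$$

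By (12), both are positive on the real line for large $N$. For $M\geq1$ they are cosine polynomials of degree at most $M$ in $\omega T/M$ and $\omega T/(M+1)$, respectively. By the Fejér-Riesz theorem, each is the squared magnitude response of a real channel with at most $M+1$ equally spaced delays in $[0,T]$. For $M=0$ both equal 1.

Each has at most $2M+1\le J$ taps. By (12), the $\ell_1$ norms of their spike trains tend to 1, and both functions tend to 1 uniformly on $E_\rho$. Since $\kappa<1<\Gamma$, the choice of $\rho$ ensures that the models $(A,B)$ and $(\bar A,\bar B)$ lie in $\Theta(J)$.

*Testing between the models.* By (10) and (12), their spectra satisfy

$$\|S-\bar S\|_I=\Big\|\frac{\alpha(f-U)-\alpha^2fU_0}{\bar H}\Big\|_I\le C\alpha r^{-n'}=CN^{-1/2}.$$

Both spectra are bounded below by a positive constant. Their $N\times N$ Toeplitz covariance matrices therefore have generalized eigenvalues $\xi_i=1+O(N^{-1/2})$. The Kullback-Leibler divergence between the two laws is

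$$\mathrm{KL}=\tfrac12\sum_{i=1}^N(\xi_i-1-\log\xi_i)\le C.$$

The two-point bound [10, Ch. 2] states that any estimator has expected error at least $\frac18e^{-\mathrm{KL}}\|\bar h-h\|_\infty$ under one of the two models. By (9), this is at least

$$c\alpha\ge cN^{-1/2}\rho^{(1-\eta)^3n_*}.$$

Replacing $\eta$ by $\eta/3$ finishes the proof. □

## 7. CONCLUSION

For a band-limited AR source with visible poles, the shortest filter which turns the autocorrelation into a sampled spike train identifies the source. This holds for arbitrary real delays and in white noise. Over the Gaussian classes of Theorem 4, each additional tap of the channel's autocorrelation costs a factor $\rho^2$ in accuracy, to leading order in the exponent. The cost saturates at about $\log N/(4\log\log N)$ taps, and from there on the linear programs (8) attain the optimal exponent.

The tuning of (8) is asymptotic, some constants come from compactness arguments, and we have not tested the estimators numerically. It remains open whether a convex program can attain the faster rates of the sparse regime, and what the sharp exponent is in terms of the number of echoes $M$ instead of $J$.
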